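# Sharp Stability Estimates for Approximate Solutions of Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** For linear multistage stochastic programs with nonrandom technology matrices, Heitsch and Römisch showed that $\varepsilon$-approximate solution sets are Lipschitz continuous with respect to an $L_r$-distance and a filtration distance, with a constant of order $1/\varepsilon$. For three or more stages, we determine the best power of $\varepsilon$ in front of each distance, when constants are required to be uniform over inputs with relatively complete recourse and given norm bounds on inputs and decisions. If only right-hand sides are random, the best factors are $\varepsilon^{-1/r}$ and $\varepsilon^{-\min\{1/r,\,1-1/r\}}$. The first comes from a finer estimate by the average value-at-risk of the perturbation. A newsvendor model attains that estimate, up to a constant, for every distribution of the perturbation size on $[0,1/2]$.

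## 1 Introduction

A multistage stochastic program is nearly always solved for an approximation of its input process. Stability theory asks how much this changes the set of good decisions.

Let $\xi=(\xi_1,\dots,\xi_T)$ be an $\mathbb R^d$-valued process with deterministic $\xi_1$, and let $\mathcal F_t(\xi)=\sigma(\xi_1,\dots,\xi_t)$. We consider the program

$$
\min\left\{F(\xi,x):=\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ \middle|\ 
\begin{array}{l}
x_t\in X_t,\quad x_t\text{ is }\mathcal F_t(\xi)\text{-measurable},\\
A_{t,0}x_t+A_{t,1}x_{t-1}=h_t(\xi_t),\quad t=1,\dots,T
\end{array}\right\}.\tag{1}
$$

Here the $X_t$ are polyhedral cones, $b_t$ and $h_t$ are affine, the matrices are nonrandom, and $A_{1,1}=0$. Inputs lie in $L_r$ and decisions in $L_{r'}$. Following Heitsch and Römisch (2011), we distinguish three cases:

- **(R)** the $b_t$ are constant, and $r'=r\in[1,\infty)$;
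- **(C)** the $h_t$ are constant, $r\in(1,\infty]$, and $1/r+1/r'=1$;
- **(M)** both may be random, and $r=r'=2$.

Let $v(\xi)$ be the optimal value of (1), and let $S_\varepsilon(\xi)$ be the set of feasible $x$ with $F(\xi,x)\le v(\xi)+\varepsilon$. Theorem 7.4 of Heitsch and Römisch (2011) assumes existence of solutions, together with relatively complete recourse and bounded level sets near $\xi$. For $\tilde\xi$ near $\xi$ and small $\varepsilon$, it bounds the Pompeiu–Hausdorff distance by

$$
d_\infty(S_\varepsilon(\xi),S_\varepsilon(\tilde\xi))\le\frac L\varepsilon\Big(\|\xi-\tilde\xi\|_r+D_{\rm f}^*(\xi,\tilde\xi)\Big),\tag{2}
$$

where

$$
D_{\rm f}^*(\xi,\tilde\xi)=\sup_{\|x\|_{r'}\le1}\sum_{t=2}^T\big\|\mathbb E[x_t|\mathcal F_t(\xi)]-\mathbb E[x_t|\mathcal F_t(\tilde\xi)]\big\|_{r'} .
$$

Several lines of work bear on this estimate: (i) stability of approximate minimizers of convex problems, by Attouch and Wets (1993) and Römisch and Wets (2007); (ii) stability of multistage models, by Heitsch et al. (2006), Pflug and Pichler (2012) and Yang et al. (2025); (iii) right-hand side sensitivity of finite linear programs, by Cook et al. (1986), Mangasarian and Shiau (1987) and Camacho et al. (2023); and (iv) finiteness and proximity theorems for multistage integer programs, by Aschenbrenner and Hemmecke (2007) and Cslovjecsek et al. (2020).

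The factor $1/\varepsilon$ originates in (i) and rests on convexity alone. The first two papers in (ii) concern optimal values. The third also treats solutions, under Lipschitz conditions on conditional distributions. The results in (iii) need no factor $1/\varepsilon$, but their constants depend on the matrix of the whole linear program, and thus on the scenario tree. The bounds in (iv) are independent of the number of scenarios, but they concern the maximum norm on a fixed finite tree. We know of no earlier improvement of the powers of $\varepsilon$ in (2) without growth or regularity conditions.

In this paper we find the smallest exponents in the estimate

$$
d_\rho(S_\varepsilon(\xi),S_\varepsilon(\tilde\xi))\le L\Big(\varepsilon^{-a}\|\xi-\tilde\xi\|_r+\varepsilon^{-a_{\rm f}}D_{\rm f}^*(\xi,\tilde\xi)\Big),\qquad0<\varepsilon\le1.\tag{3}
$$

Here $d_\rho$ is the Pompeiu–Hausdorff distance truncated at radius $\rho$. Each input is assumed to have relatively complete recourse, norm at most $\rho$, and a solution of norm at most $\rho$. The constant $L$ may depend on the model, on $r$ and on $\rho$, but not otherwise on the inputs. Table 1 gives the answer.

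**Table 1** Optimal exponents in (3) for $T\ge3$

| Random data | $a$ | $a_{\rm f}$ |
|---|---|---|
| (R) right-hand sides | $1/r$ | $\min\{1/r,\ 1-1/r\}$ |
| (C) costs | $1$ | $\min\{1,\ 1/(r-1)\}$ |
| (M) both | $1$ | $1$ |

Thus both exponents in (2) are optimal exactly when costs are random and $r\le2$. In case (R), the filtration term never needs more than $\varepsilon^{-1/2}$. In that case the term $\varepsilon^{-1/r}\|\xi-\tilde\xi\|_r$ can also be refined to $\|\xi-\tilde\xi\|_r$ plus the mean of the largest $\varepsilon$-fraction of the values of $|\xi-\tilde\xi|$. We do not study the growth of $L$ in $T$, and, as in (2), random technology matrices are excluded.

Section 2 proves the upper bounds. Section 3 gives a version for first-stage decisions and the nested distance, which applies to scenario tree approximations. Section 4 contains the matching lower bounds. It also shows that in case (R) with $r>1$, on an atomless space, the neighborhood conditions behind (2) force (1) to have the same value as its expected value problem. For this reason we impose conditions only on the two inputs being compared.

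## 2 Stability of Approximate Solution Sets

We write $|\cdot|$ for the maximum norm on every Euclidean space. We put $\|x\|_q=(\sum_t\mathbb E|x_t|^q)^{1/q}$, with the usual modification for $q=\infty$. Other choices of $|\cdot|$ affect only constants. The pointwise constraints of (1) are abbreviated to $x\in X$ and $Ax=h(\xi)$. Relations between random variables hold almost surely. Unless stated otherwise, $C$ denotes constants that depend only on $r$ and the model, that is, on $T$, $X$, $A$, $b$ and $h$.

With $\mathbb B$ the unit ball of $L_{r'}$, let

$$
d_\rho(S,\tilde S)=\inf\{\eta\ge0:\ S\cap\rho\mathbb B\subseteq\tilde S+\eta\mathbb B,\ \ \tilde S\cap\rho\mathbb B\subseteq S+\eta\mathbb B\}.
$$

This equals $d_\infty(S,\tilde S)$ if both sets lie in $\rho\mathbb B$. We use two conditions on an input $\xi\in L_r$.

**(B1)** For $t=1,\dots,T$ and all adapted $x_1,\dots,x_{t-1}$ satisfying the constraints of the stages before $t$, the set $\{x_t\in X_t:A_{t,0}x_t+A_{t,1}x_{t-1}=h_t(\xi_t)\}$ is almost surely nonempty (*relatively complete recourse*).

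**(B2)** The set $S_0(\xi)\cap\rho\mathbb B$ is nonempty.

Under the hypotheses of (2), both inputs satisfy these conditions for some $\rho$, and their $\varepsilon$-approximate solution sets lie in $\rho\mathbb B$ for small $\varepsilon$. Our estimates then hold for $d_\infty$.

We use the theorem of Hoffman (1952) in the following form. For every matrix $P$ there is $c(P)$ such that, if $\{z:Pz\le\beta\}$ is nonempty and all components of $\beta$ are at least $-\lambda$, with $\lambda\ge0$, then its element of least Euclidean norm satisfies $|z|\le c(P)\lambda$. This element is a Borel function of $\beta$.

The first lemma is the stagewise correction used by Heitsch et al. (2006).

**Lemma 1** *Let $\xi$ satisfy (B1), and let $u\in L_{r'}$ be adapted to $\xi$ with values in $X$. Then some $x$ feasible for (1) satisfies $|x-u|\le C|Au-h(\xi)|$.*

*Proof* Recursively, let $x_t$ be the Euclidean projection of $u_t$ onto the set in (B1). Hoffman's theorem gives

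$$
|x_t-u_t|\le C\big(|(Au-h(\xi))_t|+|x_{t-1}-u_{t-1}|\big),
$$

without the last term for $t=1$. The bound follows by induction. Since $h(\xi)\in L_{r'}$ in all three cases, $x\in L_{r'}$. □

Next we need a Hoffman bound for adapted systems that is independent of the probability space. It is a continuous counterpart of the results in (iv).

**Lemma 2** *Given matrices $P_t,Q_t$ with $Q_1=0$, there is a constant $K$ with the following property. Let $(\mathcal H_t)$ be any filtration, let $\lambda\ge0$, and let $\beta$ be an adapted process whose components are at least $-\lambda$. If the system*

$$
P_tz_t+Q_tz_{t-1}\le\beta_t,\qquad t=1,\dots,T,
$$

*has an adapted solution, then it has one with $|z|\le K\lambda$.*

*Proof* We use induction on $T$. For $T=1$ this is Hoffman's theorem. Let $T>1$, and let $w$ be an adapted solution. Choose a nonnegative matrix $N$ whose rows generate the cone $\{p\ge0:P_T^\top p=0\}$. By Farkas' lemma, the last stage is solvable for a given $z_{T-1}$ if and only if $NQ_Tz_{T-1}\le N\beta_T$. Define, componentwise,

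$$
\gamma=\max\{NQ_Tw_{T-1},\,-\lambda N\mathbf 1\}.
$$

Then $\gamma$ is $\mathcal H_{T-1}$-measurable and $\gamma\le N\beta_T$.

Delete stage $T$, and add the inequalities $NQ_Tz_{T-1}\le\gamma$ to stage $T-1$. The new system is solved by $(w_1,\dots,w_{T-1})$. Its matrices depend only on the given ones, and its right-hand sides are at least $-\lambda\max\{1,|N\mathbf 1|\}$. By induction it has an adapted solution bounded by a constant times $\lambda$.

For this solution, the system $P_Tz_T\le\beta_T-Q_Tz_{T-1}$ is solvable. Its least-norm solution is $\mathcal H_T$-measurable and, by Hoffman's theorem, bounded by a constant times $\lambda$. □

Lemma 2 allows us to move two policies in opposite directions without changing their sum. This is the exchange argument of Cook et al. (1986), modified so that only a prescribed bounded part of the perturbation is absorbed.

**Lemma 3** *Let $x,y,g$ be adapted to a common filtration, with $x,y\in X$ and $|g|\le\lambda$. Then there is an adapted $z$ such that*

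$$
|z|\le C\lambda,\qquad x+z\in X,\qquad y-z\in X,\qquad|A(y-x-z)|\le|A(y-x)-g|.
$$

*Proof* Write $X_t=\{u:G_tu\ge0\}$ and $e=A(y-x)$. Consider the system

$$
-G_tx_t\le G_tz_t\le G_ty_t,\qquad\min\{g_t,e_t\}\le(Az)_t\le\max\{g_t,e_t\},\qquad t=1,\dots,T.
$$

It is solved by $y-x$. When it is written in the form of Lemma 2, its matrices depend only on the model and its right-hand sides are at least $-\lambda$. The solution provided by that lemma has all four properties. □

We turn to the filtration distance. Write $D=D_{\rm f}^*(\xi,\tilde\xi)$ and put

$$
s=\max\Big\{r',\frac{r'}{r'-1}\Big\}\in[2,\infty],\qquad\vartheta=\big(\min\{1,2D\}\big)^s.
$$

For $s=\infty$, this means $\vartheta=0$ if $2D<1$ and $\vartheta=1$ otherwise. For finite $q\in[1,s]$ and $M\ge1$ we have

$$
\min\{1,M\vartheta^{1/q}\}\le2M^{q/s}D.\tag{4}
$$

For finite $s$, this follows from $\min\{1,y\}\le y^{q/s}$. For $s=\infty$, it follows from the definition of $\vartheta$.

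Let $(\Pi u)_t=\mathbb E[u_t|\mathcal F_t(\xi)]$ and $(\tilde\Pi u)_t=\mathbb E[u_t|\mathcal F_t(\tilde\xi)]$. The next result shows that a change of filtration of size $D$ in $L_{r'}$ moves adapted policies only by order $D^s$ in $L_1$. Testing on indicators, as we do here, is familiar from the metrics on $\sigma$-fields of Boylan (1971) and Rogge (1974).

**Proposition 4** *Let $1\le q<\infty$, and let $u\in L_q$ be adapted to $\xi$. Then*

$$
\|\tilde\Pi u-u\|_q+\|A\tilde\Pi u-\tilde\Pi Au\|_q\le C\vartheta^{1/q}\|u\|_q.\tag{5}
$$

*The same holds for $\Pi$ and processes adapted to $\tilde\xi$.*

*Proof* We have

$$
(A\tilde\Pi u-\tilde\Pi Au)_t=A_{t,1}\mathbb E[(\tilde\Pi u-u)_{t-1}|\mathcal F_t(\tilde\xi)],
$$

so it suffices to bound the first term. This is trivial if $2D\ge1$. Assume $2D<1$ and fix $t$.

On scalar functions, the operator $R=\mathbb E[\cdot|\mathcal F_t(\xi)]-\mathbb E[\cdot|\mathcal F_t(\tilde\xi)]$ has norm at most $D$ on $L_{r'}$. It is symmetric, so the same bound holds on the dual space. In particular, it holds on $L_s$.

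Let $\Gamma\in\mathcal F_t(\xi)$ and $\pi=\mathbb P(\Gamma|\mathcal F_t(\tilde\xi))$, so that $R1_\Gamma=1_\Gamma-\pi$. Suppose first that $s<\infty$. Since $s\ge2$, convexity gives $\pi^{s-1}+(1-\pi)^{s-1}\ge2^{2-s}$. Hence

$$
\begin{aligned}
D^s\,\mathbb P(\Gamma)\ge\mathbb E|1_\Gamma-\pi|^s
&=\mathbb E\big[\pi(1-\pi)\big(\pi^{s-1}+(1-\pi)^{s-1}\big)\big]\\
&\ge2^{2-s}\,\mathbb E[\pi(1-\pi)]=2^{1-s}\,\mathbb E|1_\Gamma-\pi|.
\end{aligned}
$$

If $s=\infty$, then $|1_\Gamma-\pi|<1/2$. Thus $\Gamma=\{\pi>1/2\}$ up to a null set, and $R1_\Gamma=0$. In both cases $\|R1_\Gamma\|_1\le\vartheta\,\mathbb P(\Gamma)$.

By the triangle inequality and approximation by simple functions, $\|R\phi\|_1\le\vartheta\|\phi\|_1$ for every real or complex integrable $\mathcal F_t(\xi)$-measurable $\phi$. Also $\|R\phi\|_\infty\le2\|\phi\|_\infty$. The Riesz–Thorin theorem gives $\|R\phi\|_q\le2\vartheta^{1/q}\|\phi\|_q$ for such $\phi$. We apply this to the components of $u_t$. □

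For an integrable $Z\ge0$ and $0<\alpha\le1$, the *average value-at-risk* at tail level $\alpha$ is

$$
\operatorname{AVaR}_\alpha(Z)=\inf_{\lambda\ge0}\Big\{\lambda+\frac1\alpha\mathbb E(Z-\lambda)_+\Big\}=\frac1\alpha\int_0^\infty\min\{\alpha,\mathbb P(Z>y)\}\,dy\tag{6}
$$

(see Rockafellar and Uryasev 2002). It is the mean of the nonincreasing rearrangement of $Z$ over $(0,\alpha)$. Hölder's inequality therefore gives

$$
\operatorname{AVaR}_\alpha(Z)\le\alpha^{-1/r}\|Z\|_r.\tag{7}
$$

We can now prove the main estimate. As in the Marcinkiewicz interpolation theorem, the perturbation is split at a level $\lambda$. The part below $\lambda$ moves a policy without increasing its optimality gap. Only the part above $\lambda$ is multiplied by $1/\varepsilon$.

**Theorem 5** *In case (R) there is a constant $L$, depending only on $r$ and the model, such that*

$$
d_\rho(S_\varepsilon(\xi),S_\varepsilon(\tilde\xi))\le L\Big(\|\xi-\tilde\xi\|_r+\operatorname{AVaR}_{\varepsilon/\rho}(|\xi-\tilde\xi|)+\rho\,(\rho/\varepsilon)^{1/s}D_{\rm f}^*(\xi,\tilde\xi)\Big)\tag{8}
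$$

*whenever $0<\varepsilon\le\rho$ and both $\xi$ and $\tilde\xi$ satisfy (B1) and (B2).*

*Proof* Let $x\in S_\varepsilon(\xi)\cap\rho\mathbb B$ and $y\in S_0(\tilde\xi)\cap\rho\mathbb B$. Put $\alpha=\varepsilon/\rho$. Fix $\lambda\ge0$, and let $W=(|\xi-\tilde\xi|-\lambda)_+$. By (6) and symmetry, it suffices to find $\bar x\in S_\varepsilon(\tilde\xi)$ with

$$
\|\bar x-x\|_r\le C\big(\|\xi-\tilde\xi\|_r+\lambda+\alpha^{-1}\mathbb EW+\rho\alpha^{-1/s}D\big).\tag{9}
$$

If $\lambda>\rho$, we take $\bar x=y$. So assume $\lambda\le\rho$.

*Exchange.* Let $\Delta=h(\tilde\xi)-h(\xi)$, and let $c$ be a Lipschitz constant of $h$. Let $\Delta^0$ be obtained by clipping each component of $\Delta$ to $[-c\lambda,c\lambda]$. Then $|\Delta-\Delta^0|\le cW$.

Put $x'=\tilde\Pi x$ and $g=\tilde\Pi\Delta^0$. Then $x'\in X$, $|g|\le c\lambda$, and

$$
A(y-x')-g=\tilde\Pi(\Delta-\Delta^0)+(\tilde\Pi Ax-A\tilde\Pi x).
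$$

Apply Lemma 3 to $x',y,g$ and the filtration of $\tilde\xi$. With the resulting $z$, put $u=y-x'-z$. By (5),

$$
|z|\le C\lambda,\qquad\|u\|_1\le C\rho,\qquad\|Au\|_q\le Ce_q\quad(q=1,r),
$$

where $e_q:=\|W\|_q+\rho\vartheta^{1/q}$.

*Feasibility.* The process $x'+z=y-u$ is adapted to $\tilde\xi$, lies in $X$, and satisfies $A(x'+z)-h(\tilde\xi)=-Au$. Lemma 1 gives $\tilde x$, feasible for $\tilde\xi$, with

$$
\|\tilde x-(x'+z)\|_q\le Ce_q\qquad(q=1,r).\tag{10}
$$

The process $y'=\Pi(y-z)=\Pi(x'+u)$ is adapted to $\xi$ and lies in $X$. Since $\Pi x=x$,

$$
Ay'-h(\xi)=A\Pi(x'-x)+(A\Pi u-\Pi Au)+\Pi Au.
$$

By (5), each of the three terms has $L_1$-norm at most $Ce_1$. Lemma 1 gives $\hat y$, feasible for $\xi$, with $\|\hat y-y'\|_1\le Ce_1$.

*Optimality.* The objective $f(x)=\mathbb E\sum_t\langle b_t,x_t\rangle$ is linear, bounded on $L_1$, and invariant under $\Pi$ and $\tilde\Pi$. Thus $f(x'+z)+f(y')=f(x)+f(y)$. With $\eta=Ce_1$ we obtain

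$$
f(\tilde x)\le f(y)+f(x)-f(\hat y)+\eta\le v(\tilde\xi)+\varepsilon+\eta.
$$

We finish with the convex combination of Attouch and Wets (1993). For $\mu=\eta/(\varepsilon+\eta)$, the policy $\bar x=(1-\mu)\tilde x+\mu y$ belongs to $S_\varepsilon(\tilde\xi)$, and

$$
\|\bar x-x\|_{r'}\le\|\tilde x-x\|_{r'}+2\rho\min\{1,\eta/\varepsilon\}.\tag{11}
$$

By (5) and (10), the first term is at most $C(\lambda+\|\xi-\tilde\xi\|_r+\rho\vartheta^{1/r})$. The second is at most $C(\alpha^{-1}\mathbb EW+\rho\min\{1,\vartheta/\alpha\})$. Finally, (4) gives $\vartheta^{1/r}\le2D$ and $\min\{1,\vartheta/\alpha\}\le2\alpha^{-1/s}D$. This proves (9). □

**Theorem 6** *Consider any of the cases (R), (C), (M), and let $\rho\ge1$. There is a constant $L$, depending only on $r$, $\rho$ and the model, such that (3) holds with the exponents of Table 1 for all inputs $\xi,\tilde\xi$ that satisfy (B1) and (B2) and have $L_r$-norm at most $\rho$.*

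*Proof* Case (R) follows from (7) and (8).

In the other cases we allow $C$ to depend on $\rho$. Choose $x$, $y$ and $\Delta$ as in the preceding proof, and put $\delta=\|\xi-\tilde\xi\|_r+\vartheta^{1/r'}$. We have $\|\Delta\|_{r'}\le C\|\xi-\tilde\xi\|_r$, because either $\Delta=0$ or $r=r'$. Moreover,

$$
A\tilde\Pi x-h(\tilde\xi)=(A\tilde\Pi x-\tilde\Pi Ax)-\tilde\Pi\Delta.\tag{12}
$$

By (5) and Lemma 1, there is $\tilde x$ feasible for $\tilde\xi$ with $\|\tilde x-x\|_{r'}\le C\delta$. In the same way, there is $\hat y$ feasible for $\xi$ with $\|\hat y-y\|_{r'}\le C\delta$. Hölder's inequality yields

$$
F(\tilde\xi,\tilde x)\le F(\xi,x)+C\delta\le F(\xi,\hat y)+\varepsilon+C\delta\le v(\tilde\xi)+\varepsilon+2C\delta.
$$

Thus (11) applies with $\eta=2C\delta$. Using (4) with $q=r'$, we get

$$
\|\bar x-x\|_{r'}\le C\big(\varepsilon^{-1}\|\xi-\tilde\xi\|_r+\varepsilon^{-r'/s}D\big).
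$$

Here $s=\max\{r,r'\}$, so $r'/s=\min\{1,1/(r-1)\}$. □

*Remark 1* Light tails reduce the dependence on $\varepsilon$ further. If $\mathbb E\exp(Z^2/\sigma^2)\le2$, Jensen's inequality gives $\operatorname{AVaR}_\alpha(Z)\le\sigma\sqrt{\log(2/\alpha)}$. For such perturbations, the second term in (8) grows at most like $\sqrt{\log(1/\varepsilon)}$.

*Remark 2* In case (R), take $x\in S_0(\xi)\cap\rho\mathbb B$, and apply (12), Lemma 1 and (5) with $q=1$. By symmetry, under (B1) and (B2),

$$
|v(\xi)-v(\tilde\xi)|\le C\big(\|\xi-\tilde\xi\|_1+\rho\vartheta\big).
$$

Since $\vartheta\le(2D)^2$, the filtration distance $D_{\rm f}^*$ enters optimal values at least quadratically. The estimates (7.6) and (7.8) of Heitsch and Römisch (2011) give a linear dependence.

## 3 Approximating First-Stage Decisions

Suppose that $\mathcal F_t(\tilde\xi)$ is finite with $n$ atoms, while $\mathcal F_t(\xi)$ contains $n+1$ disjoint events of positive probability. Some nonzero combination of their indicators has conditional expectation zero given $\mathcal F_t(\tilde\xi)$, and so $D_{\rm f}^*(\xi,\tilde\xi)\ge1$. Passing to a smaller scenario tree is therefore never a small perturbation in (2) or (8). For first-stage decisions, the filtration term can be avoided.

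Let $S^1_\varepsilon(\xi)=\{x_1:x\in S_\varepsilon(\xi)\}$. The pair $(\xi,\tilde\xi)$ is called *bicausal* if, for every $t$, the fields $\mathcal F_T(\xi)$ and $\mathcal F_t(\tilde\xi)$ are conditionally independent given $\mathcal F_t(\xi)$, and the same holds with the inputs interchanged. The nested distance $\operatorname{nd}_r$ of Pflug and Pichler (2012) is the infimum of $\|\xi-\tilde\xi\|_r$ over bicausal pairs with the given marginal laws.

**Theorem 7** *Consider case (R). Let $\xi$ and $\tilde\xi$ satisfy (B1), have optimal solutions, and have first-stage feasible sets contained in $\{|x_1|\le\rho\}$. Let $0<\varepsilon\le\rho$. If the pair is bicausal, then*

$$
d_\infty(S^1_\varepsilon(\xi),S^1_\varepsilon(\tilde\xi))\le L\operatorname{AVaR}_{\varepsilon/\rho}(|\xi-\tilde\xi|).\tag{13}
$$

*Whether or not it is bicausal,*

$$
d_\infty(S^1_\varepsilon(\xi),S^1_\varepsilon(\tilde\xi))\le L\,(\rho/\varepsilon)^{1/r}\operatorname{nd}_r(\xi,\tilde\xi).\tag{14}
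$$

*The constant $L$ depends only on $r$ and the model.*

*Proof* Let $x\in S_\varepsilon(\xi)$, $y\in S_0(\tilde\xi)$ and $\lambda\ge0$. Define $W$, $\Delta^0$ and $f$ as in the proof of Theorem 5. Apply Lemma 3 to $x,y,\Delta^0$ and the filtration $\mathcal F_t(\xi)\vee\mathcal F_t(\tilde\xi)$. This gives $z$ with $|z|\le C\lambda$ such that $u=y-x-z$ satisfies $|Au|\le CW$. Put

$$
x''=\mathbb E[x+z\,|\,\mathcal F_T(\tilde\xi)],\qquad y''=\mathbb E[y-z\,|\,\mathcal F_T(\xi)].
$$

By bicausality, these processes are adapted to $\tilde\xi$ and $\xi$, respectively. They lie in $X$ and satisfy

$$
Ax''-h(\tilde\xi)=-\mathbb E[Au|\mathcal F_T(\tilde\xi)],\qquad Ay''-h(\xi)=\mathbb E[Au|\mathcal F_T(\xi)].
$$

Moreover, $x''_1=x_1+z_1$ and $f(x'')+f(y'')=f(x)+f(y)$.

Lemma 1 makes both processes feasible, changing each by at most $C\,\mathbb EW$ in $L_1$. As before, we obtain $\tilde x$, feasible for $\tilde\xi$, with

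$$
|\tilde x_1-x_1|\le C(\lambda+\mathbb EW),\qquad f(\tilde x)\le v(\tilde\xi)+\varepsilon+C\,\mathbb EW.
$$

The convex combination with $y$ now gives $\bar x\in S_\varepsilon(\tilde\xi)$ with $|\bar x_1-x_1|\le C(\lambda+(\rho/\varepsilon)\mathbb EW)$. By (6) and symmetry, (13) follows.

Adapted decisions are Borel functions of the input. Hence the sets $S^1_\varepsilon$, and all hypotheses except bicausality, depend only on the two marginal laws. Applying (7) and taking the infimum over bicausal pairs proves (14). □

For $T=2$ every pair is bicausal, so $\operatorname{nd}_r$ is the Wasserstein distance of order $r$.

## 4 Lower Bounds

In the models below, inequalities are brought into the form (1) by slack variables. All feasible decisions are bounded by an absolute constant and optimal solutions exist. Thus (B2) holds and $d_\rho=d_\infty$ for a fixed $\rho$. The first-stage decision is always a number $p\in[0,1]$, and we identify $S^1_\varepsilon$ with a set of such numbers. The distance between two sets $S^1_\varepsilon$ is a lower bound for the distance between the corresponding sets $S_\varepsilon$.

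### 4.1 Perturbing the Right-Hand Side

Consider the two-stage newsvendor model

$$
\min\{\mathbb E[y_1+y_2]:\ 0\le p\le1,\ \ y_1-y_2=p-\zeta,\ \ 0\le y_1,y_2\le4\},\tag{15}
$$

where $\zeta$ is the first component of $\xi_2$. Condition (B1) holds if $|\zeta|\le3$, and we may take $\rho=5$. The least cost for given $p$ is $\mathbb E|p-\zeta|$.

**Theorem 8** *Let $1\le r<\infty$. The model (15) has the following properties.*

*(a) For every $\varepsilon\in(0,1/4]$ and every probability law on $[0,1/2]$, there are inputs $\xi,\tilde\xi$ bounded by $2$, with the same filtration, such that $|\xi-\tilde\xi|$ has this law and*

$$
\begin{aligned}
d_\infty(S^1_\varepsilon(\xi),S^1_\varepsilon(\tilde\xi))&\ge\operatorname{AVaR}_\varepsilon(|\xi-\tilde\xi|),\\
d_\infty(S_\varepsilon(\xi),S_\varepsilon(\tilde\xi))&\ge\tfrac14\big(\|\xi-\tilde\xi\|_r+\operatorname{AVaR}_\varepsilon(|\xi-\tilde\xi|)\big).
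\end{aligned}
$$

*(b) There is a single input $\xi$ such that, for every $\varepsilon\in(0,1/4]$, some input $\tilde\xi$ with the same filtration satisfies*

$$
\|\xi-\tilde\xi\|_r=\varepsilon^{1/r},\qquad d_\infty(S^1_\varepsilon(\xi),S^1_\varepsilon(\tilde\xi))=\tfrac12.
$$

*Both inputs are bounded by $2$.*

*Proof* Let $\Omega=(0,1)$ with Lebesgue measure. Let $Z:\Omega\to[0,1]$ be nonincreasing, let $0\le\gamma\le1/4$, and put $\zeta=1_{[1/2+\gamma,1)}$. With $U(\omega)=\omega$, define

$$
\xi_1=\tilde\xi_1=0,\qquad\xi_2=(\zeta,U),\qquad\tilde\xi_2=(\zeta+Z,U).
$$

Since $Z$ is a function of $U$, the filtrations agree. Also $|\xi-\tilde\xi|=Z$. On $(0,1)$, the convex functions $\varphi(p)=\mathbb E|p-\zeta|$ and $\tilde\varphi(p)=\mathbb E|p-\zeta-Z|$ have right derivatives

$$
\varphi'(p)=2\gamma,\qquad\tilde\varphi'(p)=2\,\mathbb P(\zeta+Z\le p)-1=\max\{2\gamma-2\,\mathbb P(Z>p),\,-1\}.
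$$

For (a), let $Z$ have the given law and take $\gamma=\varepsilon$. Then $S^1_\varepsilon(\xi)=[0,1/2]$. Since $Z\le1/2$, the function $\tilde\varphi$ increases on $[1/2,1]$. For $p$ in this interval, (6) gives

$$
\tilde\varphi(p)-\min_{[0,1]}\tilde\varphi=2\int_0^p\big(\varepsilon-\mathbb P(Z>y)\big)_+\,dy=2\varepsilon\big(p-\operatorname{AVaR}_\varepsilon(Z)\big).
$$

Thus $\max S^1_\varepsilon(\tilde\xi)=1/2+\operatorname{AVaR}_\varepsilon(Z)$, which proves the first inequality.

The equality constraint in (15) implies $\|Z\|_r\le3\|x-\tilde x\|_r$ for all $x$ feasible for $\xi$ and $\tilde x$ feasible for $\tilde\xi$. Together with the first inequality, this proves the second.

For (b), take $\gamma=0$ and $Z=1_{(0,\varepsilon)}$. Then $\varphi'=0$ and $\tilde\varphi'=-2\varepsilon$. Hence $S^1_\varepsilon(\xi)=[0,1]$ and $S^1_\varepsilon(\tilde\xi)=[1/2,1]$. □

Pairs with the same filtration are bicausal and have $D_{\rm f}^*=0$. Moreover, $\operatorname{AVaR}_{\varepsilon/5}\le5\operatorname{AVaR}_\varepsilon$. Part (a) therefore shows that (8) and (13) are attained up to a constant for each law of the perturbation size on $[0,1/2]$. Part (b) shows that the exponent in (14) is optimal, even for a fixed $\xi$.

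### 4.2 Perturbing the Filtration

In the next model, a signal that predicts the last stage is corrupted with small probability. When costs are random, they are made large exactly where the signal is wrong.

**Proposition 9** *In each of the cases (R), (C), (M), there is a three-stage model with the following property. For all $\varepsilon,\tau\in(0,1/4]$, there are inputs $\xi,\tilde\xi$ on a four-point probability space which satisfy (B1), have $L_r$-norm at most $4$, and obey*

$$
\|\xi-\tilde\xi\|_r\le2\tau,\qquad D_{\rm f}^*(\xi,\tilde\xi)\le4\varepsilon^{a_{\rm f}},\qquad d_\infty(S^1_\varepsilon(\xi),S^1_\varepsilon(\tilde\xi))=\tfrac12,
$$

*with $a_{\rm f}$ as in Table 1.*

*Proof* Put $\eta=\varepsilon$ in case (R), and $\eta=\varepsilon^{r'}$ otherwise. Then $\eta^{1/s}=\varepsilon^{a_{\rm f}}$. Let $\sigma$ be a symmetric random sign, and let $\Gamma$ be an independent event of probability $\eta$. Define

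$$
\tilde\sigma=(1-2\cdot1_\Gamma)\,\sigma,\qquad w=\frac\varepsilon\eta\,1_\Gamma+\frac{1-\varepsilon}{1-\eta}\,1_{\Gamma^c},\qquad\zeta=w\sigma.
$$

Then $\|w\|_r\le2$, $\mathbb Ew=1$ and $\mathbb E[w1_\Gamma]=\varepsilon$. Each of $\sigma$ and $\tilde\sigma$ is a symmetric sign independent of $\Gamma$. Hence

$$
\mathbb E[\zeta|\sigma]=\sigma,\qquad\mathbb E[\zeta|\tilde\sigma]=(1-2\varepsilon)\tilde\sigma.\tag{16}
$$

The inputs are

$$
\xi_1=\tilde\xi_1=0,\qquad\xi_2=(\tau\sigma,0,0),\qquad\tilde\xi_2=(\tau\tilde\sigma,0,0),\qquad\xi_3=\tilde\xi_3=(\zeta,\sigma,\tilde\sigma).
$$

Their norms are at most $4$, and $\|\xi-\tilde\xi\|_r=2\tau\eta^{1/r}$. Their filtrations differ only at $t=2$, where

$$
\mathbb E[u|\sigma]-\mathbb E[u|\tilde\sigma]=\mathbb E[u(\sigma-\tilde\sigma)]\,\sigma+\mathbb E[u\tilde\sigma]\,(\sigma-\tilde\sigma).
$$

Hölder's inequality gives $D_{\rm f}^*\le2\eta^{1-1/r'}+2\eta^{1/r'}\le4\eta^{1/s}$.

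In the model, stage 1 chooses $p\in[0,1]$ at cost $p$, and stage 2 chooses $q\in[-p,p]$ at no cost. Stage 3 depends on the case.

- In cases (C) and (M), it has the constraint $q'=q$ and the cost $-\zeta q'$.
- In case (R), it has the constraints $y_1-y_2=q-\zeta$ and $0\le y_1,y_2\le4$, and the cost $y_1+y_2$. Here $\zeta=\sigma$, so the least third-stage cost is $|q-\zeta|=1-\zeta q$.

In all cases (B1) holds. Up to an additive constant, the least expected cost for given $p$ is

$$
p-p\,\mathbb E\big|\mathbb E[\zeta|\mathcal F_2]\big|.
$$

By (16), this is $0$ for $\xi$ and $2\varepsilon p$ for $\tilde\xi$. Thus $S^1_\varepsilon(\xi)=[0,1]$ and $S^1_\varepsilon(\tilde\xi)=[0,1/2]$. □

**Theorem 10** *Fix $T\ge3$, one of the three cases, and $r$. If the conclusion of Theorem 6 holds for every model with exponents $a'$ and $a_{\rm f}'$, then $a'\ge a$ and $a_{\rm f}'\ge a_{\rm f}$, where $a$ and $a_{\rm f}$ are given by Table 1. This remains true if the estimate is required only for pairs of inputs on finite probability spaces that satisfy all hypotheses of Heitsch and Römisch (2011, Theorem 7.4).*

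*Proof* We extend the examples to $T$ stages by zero inputs and zero decisions.

In Proposition 9, let $\tau\to0$ for fixed $\varepsilon$. This gives $1/2\le4L\varepsilon^{a_{\rm f}-a_{\rm f}'}$ for all small $\varepsilon$, so $a_{\rm f}'\ge a_{\rm f}$.

In case (R), Theorem 8(b) gives $1/2\le L\varepsilon^{1/r-a'}$, so $a'\ge1/r$. In cases (C) and (M), minimize $\xi_1p$ over $p\in[0,1]$, with $\xi_1=0$ and $\tilde\xi_1=2\varepsilon$. The approximate solution sets are $[0,1]$ and $[0,1/2]$. Thus $1/2\le2L\varepsilon^{1-a'}$, so $a'\ge1$.

For the last assertion, replace $U$ by $Z$ in Theorem 8(b). The filtrations still agree, and the example now lives on three atoms, the smallest of probability $\varepsilon$. In all examples the first-stage constraints are fixed and decisions are uniformly bounded. It therefore remains only to check relatively complete recourse on an $L_r$-ball around $\xi$ that contains $\tilde\xi$.

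For the cost examples, it holds at every input. In case (R), let $p_*$ be the smallest probability of an atom, and take the ball of radius $p_*^{1/r}$. It contains $\tilde\xi$ in both examples; in Proposition 9 this follows from $p_*=\eta/2$ and $\tau\le1/4$. Every input in the ball differs from $\xi$ by at most $1$ pointwise, so the last-stage constraints remain solvable. □

### 4.3 Scope of the Neighborhood Conditions

Conditions (A2) and (A3) of Heitsch and Römisch (2011) imply the following.

**(N)** There are $\delta,\alpha_0,\rho>0$ such that every input $\xi'$ with $\|\xi'-\xi\|_r\le\delta$ satisfies (B1), has a finite optimal value, and has $S_{\alpha_0}(\xi')\subseteq\rho\mathbb B$.

On an atomless space, an $L_r$-ball contains inputs that are arbitrarily large on rare events. This makes (N) very restrictive.

**Proposition 11** *Consider case (R) with $1<r<\infty$ and $T\ge2$ on an atomless probability space. If (N) holds at one input $\xi$, then every input $\xi'$ satisfies $v(\xi')=v(\mathbb E\xi')$. If this value is finite, then also $S^1_\varepsilon(\xi')=S^1_\varepsilon(\mathbb E\xi')$ for all $\varepsilon\ge0$.*

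*Proof* We first show that, for deterministic vectors $w$,

$$
w\in X,\quad w_1=0,\quad Aw=0\qquad\Longrightarrow\qquad w=0.\tag{17}
$$

Choose $c\in\mathbb R^d$ with $\mathbb P(\xi_2=c)=0$. Obtain $\xi'$ from $\xi$ by setting $\xi_2'=c$ on an event of probability $p>0$. For small $p$ we have $\|\xi'-\xi\|_r\le\delta$. The event $\Gamma=\{\xi_2'=c\}$ lies in $\mathcal F_2(\xi')$ and has probability $p$.

Take $x\in S_{\alpha_0/2}(\xi')$, and fix $\kappa>0$ with $\kappa|\sum_t\langle b_t,w_t\rangle|\le\alpha_0/2$. Both $x$ and $x+\kappa p^{-1}1_\Gamma w$ lie in $S_{\alpha_0}(\xi')$. Hence $\kappa p^{1/r-1}|w|\le2\rho$. Letting $p\to0$ proves (17).

Next, fix $t\ge2$ and $e\in\mathbb R^d$. Let $H_te$ be the vector whose block at stage $t$ is $h_t(e)-h_t(0)$ and whose other blocks vanish. Let $x$ be feasible for $\xi$, and choose an event of positive probability on which $\xi$ and $x$ are bounded.

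For each $n\in\mathbb N$, add $ne$ to $\xi_t$ on a subevent of positive probability, chosen so small that the new input is within $\delta$ of $\xi$. By (B1) and the construction in Lemma 1, the decisions $x_1,\dots,x_{t-1}$ extend to a feasible policy for this input. Evaluate that policy at a point of the subevent outside the exceptional null set, and divide by $n$. This gives vectors $w^n\in X$ with

$$
(w^n_1,\dots,w^n_{t-1},Aw^n)\longrightarrow(0,\dots,0,H_te).
$$

Linear images of polyhedral cones are closed. Hence some $w(e)\in X$ vanishes before stage $t$ and satisfies $Aw(e)=H_te$.

By (17), $w(e)+w(-e)=0$, so $w(e)\in X\cap(-X)$. Taking $e$ from a basis, we obtain a linear map $M_t:\mathbb R^d\to X\cap(-X)$ with $AM_t=H_t$, whose values vanish before stage $t$.

For any input $\xi'$, consider the translation

$$
x\mapsto x-\sum_{t=2}^TM_t(\xi'_t-\mathbb E\xi'_t).
$$

It maps the feasible set bijectively onto the set of $x\in L_r$ adapted to $\xi'$ with $x\in X$ and $Ax=h(\mathbb E\xi')$. Taking expectations maps the latter set onto the feasible set for the deterministic input $\mathbb E\xi'$. Both maps preserve the expected cost and the first-stage decision. □

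In particular, for $r>1$ on an atomless space, (N) excludes the newsvendor model (15), with or without the upper bounds on $y_1$ and $y_2$. Theorems 5 and 7 apply to it.

## References

Aschenbrenner, M., Hemmecke, R.: Finiteness theorems in stochastic integer programming. Found. Comput. Math. **7**, 183–227 (2007)

Attouch, H., Wets, R.J.-B.: Quantitative stability of variational systems: III. ε-approximate solutions. Math. Program. **61**, 197–214 (1993)

Boylan, E.S.: Equiconvergence of martingales. Ann. Math. Statist. **42**, 552–559 (1971)

Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034 (2023)

Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)

Cslovjecsek, J., Eisenbrand, F., Pilipczuk, M., Venzin, M., Weismantel, R.: Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. arXiv:2012.11742 (2020)

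Heitsch, H., Römisch, W.: Stability and scenario trees for multistage stochastic programs. In: Infanger, G. (ed.) Stochastic Programming. International Series in Operations Research & Management Science, vol. 150, Chapter 7. Springer, New York (2011)

Heitsch, H., Römisch, W., Strugarek, C.: Stability of multistage stochastic programs. SIAM J. Optim. **17**, 511–525 (2006)

Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)

Mangasarian, O.L., Shiau, T.-H.: Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J. Control Optim. **25**, 583–595 (1987)

Pflug, G.Ch., Pichler, A.: A distance for multistage stochastic optimization models. SIAM J. Optim. **22**, 1–23 (2012)

Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)

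Rogge, L.: Uniform inequalities for conditional expectations. Ann. Probab. **2**, 486–489 (1974)

Römisch, W., Wets, R.J.-B.: Stability of ε-approximate solutions to convex stochastic programs. SIAM J. Optim. **18**, 961–979 (2007)

Yang, Z., Chen, Z., Xu, H.: Stability analysis of an integrated multistage stochastic programming and Markov decision process problem. arXiv:2509.22194 (2025)
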